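# A Short Proof of Strong Convergence for an Extended Extragradient Method

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the strong convergence theorem of Yao, Liou, Li, and Lin for generalized variational inequalities with a strongly accretive, Lipschitz continuous mapping in a 2-uniformly smooth Banach space. The proof starts from the definitions and covers their whole range of step sizes. It uses neither uniform convexity nor weak continuity of the duality mapping, and it dispenses with three of their conditions on the parameters.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $A:C\to H$, the classical variational inequality asks for $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for every $x\in C$; see [1]. The extragradient method of Korpelevich [2] approaches such a point by making two projections in each iteration. Aoyama, Iiduka, and Takahashi [3] posed a Banach space version of the problem in terms of the duality mapping $J$.

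*Problem 1.* Given a nonempty closed convex set $C$ in a smooth Banach space $X$ and an accretive mapping $A:C\to X$, find an element of

$$S(C,A)=\{p\in C:\langle Ap,J(x-p)\rangle\ge0\ \text{ for all }x\in C\}.\tag{1.1}$$

For this problem, Yao, Liou, Li, and Lin [4] proposed the iteration

$$\begin{aligned}y_n&=Q_C(x_n-\lambda_nAx_n),\\ z_n&=Q_C(y_n-\lambda_nAy_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nz_n,\qquad n\ge0,\end{aligned}\tag{1.2}$$

where $u,x_0\in C$ and $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$. Their main result is the following.

**Theorem 1.1** (see [4, Theorem 3.2]). *Suppose that $X$ is uniformly convex and 2-uniformly smooth with constant $K$, and that $J$ is weakly sequentially continuous. Suppose that $A:C\to X$ is $\alpha$-strongly accretive and $L$-Lipschitz continuous, and that $S(C,A)\neq\emptyset$. Choose $\lambda_n\in[a,b]$, where $0<a<b<\alpha/(K^2L^2)$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ so that*

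(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iv) $\lambda_{n+1}-\lambda_n\to0$.

*Then the sequence $\{x_n\}$ in (1.2) converges in norm to $Q'u$, where $Q'$ is a sunny nonexpansive retraction of $C$ onto $S(C,A)$.*

The proof in [4] has two stages. The first uses Suzuki's lemma [5] to obtain $\|x_{n+1}-x_n\|\to0$, and deduces that $Ax_n$ and $Ay_n$ tend to $Ap$ for $p\in S(C,A)$. The second identifies the limit of $\{x_n\}$ through weak compactness, the demiclosedness principle, and a lemma on recursive inequalities.

The closest simplification known to us is due to Soori, O'Regan, and Agarwal [6]. It concerns a related scheme of Imnang [7] with constant step sizes. They observe that the underlying mapping is a contraction, so that there is a single solution $p$. They then take the limit $\|Ax_n-Ap\|\to0$ from Imnang's proof and conclude that $x_n\to p$. Applied to (1.2), this argument removes the second stage but still needs the first, up to [4, (3.12)]. One question therefore remains.

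*Question 1.* Can Theorem 1.1 be proved without either stage?

In this paper we show that it can. We apply the contraction estimate to the iterates themselves and obtain, for some $r<1$ and all large $n$,

$$\|x_{n+1}-p\|\le r\|x_n-p\|+\alpha_n\|u-p\|.\tag{1.3}$$

This one inequality gives the convergence, the uniqueness of the solution, and the retraction $Q'$. No fixed point theorem or weak topology is involved.

The ingredients are classical. The smoothness inequality (2.3) is due to Xu [8], and the inequality for sunny retractions is due to Bruck [9] and Reich [10]. The contraction estimate for $I-\lambda A$ appears in [1] for linear operators on Hilbert spaces; for 2-uniformly smooth spaces see, for example, [11, Lemma 2.8]. Our contribution is the observation that they give Theorem 1.1 directly through (1.3). Each takes only a few lines, and we prove all three below.

## 2. Preliminaries

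Throughout, $X\ne\{0\}$ is a real Banach space that is *2-uniformly smooth*. This means that its modulus of smoothness

$$\rho(\tau)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|=\tau\right\}$$

satisfies $\rho(\tau)\le c\tau^2$ for some $c>0$ and all $\tau>0$. Such a space is smooth: for each $x\in X$ there is exactly one $Jx\in X^*$ with $\langle x,Jx\rangle=\|x\|^2$ and $\|Jx\|=\|x\|$. As in [3, 12], the *2-uniform smoothness constant* is the least $K>0$ such that

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2,\qquad x,y\in X.\tag{2.1}$$

Let $C\subset X$ be nonempty, closed, and convex, and let $\alpha,L>0$. We call $A:C\to X$ *$\alpha$-strongly accretive* and *$L$-Lipschitz continuous* when, respectively,

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|\tag{2.2}$$

for all $x,y\in C$. A *sunny nonexpansive retraction* of a convex set $E\subset X$ onto $D\subset E$ is a 1-Lipschitz mapping $Q:E\to D$ that fixes every point of $D$ and satisfies

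$$Q(Qw+t(w-Qw))=Qw$$

whenever $w\in E$, $t\ge0$, and $Qw+t(w-Qw)\in E$.

The geometry of $X$ enters through one inequality.

**Lemma 2.1** (see [3, 8]). *For all $x,y\in X$,*

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2.\tag{2.3}$$

*Proof.* Add to (2.1) the inequality

$$2\|x\|^2-2\langle y,Jx\rangle=2\langle x-y,Jx\rangle\le\|x-y\|^2+\|x\|^2.\qquad\square$$

*Remark 2.2.* (1) In [4], the constant $K$ is introduced through (2.3). Section 3 uses only (2.3), so it is valid for every $K>0$ satisfying that inequality.

(2) For completeness, here is why $K$ is finite. If $\|x\|=1$ and $\|y\|=\tau$, the numbers $\|x\pm y\|$ have half-sum at most $1+\rho(\tau)$ and half-difference at most $\tau$ in absolute value. Since $0\le\rho(\tau)\le\tau$, half the left side of (2.1) is at most $(1+\rho(\tau))^2+\tau^2\le1+(2c+2)\tau^2$. Homogeneity and the case $x=0$ give $1\le K^2\le2c+2$.

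## 3. Main Results

In this section, $X$ is 2-uniformly smooth with constant $K$, the set $C\subset X$ is nonempty, closed, and convex, and $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$. The mapping $A:C\to X$ satisfies (2.2). We fix $0<a\le b<\alpha/(K^2L^2)$ and put

$$q=\max\{0,\ 1-2a(\alpha-bK^2L^2)\}\in[0,1).$$

We begin by estimating a single step.

**Lemma 3.1.** *If $p\in S(C,A)$, $x\in C$, $\lambda\in[a,b]$, and $y=Q_C(x-\lambda Ax)$, then $\|y-p\|\le\sqrt q\,\|x-p\|$.*

*Proof.* Put $v=x-\lambda Ax-y$ and let $t>0$. Since $Q_C$ is a sunny retraction, $Q_C(y+tv)=y$ and $Q_Cp=p$. Nonexpansiveness and (2.3) give

$$\|y-p\|^2\le\|y-p+tv\|^2\le\|y-p\|^2+2t\langle v,J(y-p)\rangle+2K^2t^2\|v\|^2.$$

Cancel $\|y-p\|^2$, divide by $t$, and let $t\to0$ to get $\langle v,J(y-p)\rangle\ge0$. Also $\langle Ap,J(y-p)\rangle\ge0$ by (1.1). Hence

$$\|y-p\|^2\le\langle y-p+v+\lambda Ap,J(y-p)\rangle=\langle x-p-\lambda(Ax-Ap),J(y-p)\rangle.$$

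As $\|J(y-p)\|=\|y-p\|$, it follows that

$$\|y-p\|\le\|x-p-\lambda(Ax-Ap)\|.\tag{3.1}$$

Squaring and applying (2.3) and (2.2), we obtain

$$\begin{aligned}\|y-p\|^2&\le\|x-p\|^2-2\lambda\langle Ax-Ap,J(x-p)\rangle+2K^2\lambda^2\|Ax-Ap\|^2\\&\le\bigl[1-2\lambda(\alpha-\lambda K^2L^2)\bigr]\|x-p\|^2\le q\|x-p\|^2.\end{aligned}\tag{3.2}$$

The last inequality holds because $\lambda\ge a$ and $\alpha-\lambda K^2L^2\ge\alpha-bK^2L^2>0$. $\square$

The convergence theorem now follows from the triangle inequality.

**Theorem 3.2.** *Let $X$, $C$, $Q_C$, and $A$ be as above, with $S(C,A)\ne\emptyset$. Choose $\lambda_n\in[a,b]$, where $0<a\le b<\alpha/(K^2L^2)$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ so that*

(a) $\alpha_n+\beta_n+\gamma_n=1$ *for every* $n$;

(b) $\alpha_n\to0$;

(c) $\limsup_n\beta_n<1$.

*Then $S(C,A)$ consists of one point $p$, and for all $u,x_0\in C$ the sequence $\{x_n\}$ in (1.2) converges in norm to $p$. Moreover, there is exactly one sunny nonexpansive retraction $Q'$ of $C$ onto $S(C,A)$, and $Q'u=p$.*

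*Proof.* By (a) and convexity, the iterates lie in $C$. Take any $p\in S(C,A)$ and write $d_n=\|x_n-p\|$. Two applications of Lemma 3.1 give $\|z_n-p\|\le qd_n$. Since $\beta_n+q\gamma_n\le q+(1-q)\beta_n$, condition (c) provides $r\in(0,1)$ and $N$ such that $\beta_n+q\gamma_n\le r$ for $n\ge N$. Therefore

$$d_{n+1}\le\alpha_n\|u-p\|+\beta_nd_n+\gamma_n\|z_n-p\|\le\alpha_n\|u-p\|+rd_n,\qquad n\ge N.\tag{3.3}$$

By induction, $d_n\le\max\{d_N,\|u-p\|/(1-r)\}$ for $n\ge N$, so $\ell=\limsup_nd_n$ is finite. By (3.3) and (b), $\ell\le r\ell$. Thus $\ell=0$, that is, $x_n\to p$.

The solution $p$ was arbitrary and a sequence has at most one limit, so $S(C,A)=\{p\}$. The only mapping of $C$ onto $\{p\}$ is the constant one, and it is a sunny nonexpansive retraction. $\square$

*Remark 3.3.* Conditions (i)–(iii) imply (a)–(c), so Theorem 1.1 is proved in full. Five of its hypotheses were not used: uniform convexity, weak sequential continuity of $J$, $\sum_n\alpha_n=\infty$, $\liminf_n\beta_n>0$, and $\lambda_{n+1}-\lambda_n\to0$.

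*Remark 3.4.* Iterating (3.3) gives the error bound

$$d_n\le r^{n-N}d_N+\|u-p\|\sum_{k=N}^{n-1}r^{n-1-k}\alpha_k,\qquad n\ge N.$$

In the other direction, the last line of (1.2) gives $\alpha_n\|u-p\|\le d_{n+1}+rd_n$ for $n\ge N$. Hence, under the other hypotheses of Theorem 3.2, condition (b) is necessary for $x_n\to p$ unless $u=p$.

## 4. Application

The same argument yields the fixed point application in [4, Theorem 4.1], and here $C$ need not be a retract of $X$. In the terminology of [4], a mapping $T:C\to C$ is *strictly pseudocontractive* with constant $\sigma\in[0,1)$ when

$$\langle Tx-Ty,J(x-y)\rangle\le\sigma\|x-y\|^2,\qquad x,y\in C.\tag{4.1}$$

**Theorem 4.1.** *Let $C$ be a nonempty closed convex set in a 2-uniformly smooth Banach space with constant $K$. Suppose that $T:C\to C$ is $L$-Lipschitz continuous, satisfies (4.1), and has a fixed point $p$. Choose $\lambda_n\in[a,b]$, where $0<a\le b<(1-\sigma)/(K^2(L+1)^2)$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfying (a)–(c). Then, for all $u,x_0\in C$, the sequence $\{x_n\}$ given by*

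$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nTx_n,\\z_n&=(1-\lambda_n)y_n+\lambda_nTy_n,\\x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nz_n\end{aligned}\tag{4.2}$$

*converges in norm to $p$.*

*Proof.* Since $K\ge1$, we have $b<1$, so the iterates lie in $C$. The mapping $A=I-T$ satisfies (2.2) with constants $1-\sigma$ and $L+1$; define $q$ using these constants. Because $Ap=0$, the point $y=x-\lambda Ax$ satisfies (3.1) with equality for all $x\in C$ and $\lambda\in[a,b]$. Thus (3.2) applies to each of the first two lines of (4.2), and $\|z_n-p\|\le q\|x_n-p\|$. This gives (3.3), and $x_n\to p$ follows as in Theorem 3.2. $\square$
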